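\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kh}{\hat K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{All the Water or None:\\ The Landscape of the Mutual Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong and Schoenebeck reduce both co-training and forecast elicitation without verification to maximizing the $f$-mutual information gain. Its global maximizers are the same for every smooth strictly convex $f$. We ask where else a learner, or a group of agents, can get stuck. The answer depends sharply on $f$.

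In co-training with a binary ground truth, we characterize the $f$ that obey an all-or-nothing law: for every prior, each stationary point is either a global maximizer or a trivial point at which the predictors' agreement is constant. The law holds if and only if $f''(z)/f''(1)$ always lies between $1$ and $1/z$. The two bounds are attained by the Pearson and KL divergences. Reverse KL, squared Hellinger and Jensen--Shannon all have bad local maximizers. With three outcomes, so does every $f$.

In forecast elicitation with a binary outcome and $f$ in this class, we show that among three or more agents, truth-telling is the only equilibrium of the pairwise multi-task common ground mechanism in which anyone's forecast is positively correlated with the outcome. Greedy best responses converge to it from a single weakly useful predictor.
\end{abstract}

\section{Introduction}

In co-training \cite{BM} we see two views $X_A,X_B$ of each data point, independent given a label $Y$ that we do not see. Kong and Schoenebeck \cite{KS} score a pair of soft predictors by their \emph{$f$-mutual information gain}, which rewards agreement on the same data point and charges for agreement on different ones. The Bayesian posterior predictors maximize this gain. Used as a payment, it therefore also makes honest forecasting an equilibrium.

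Take ``does this patient have the disease?'' as a running example. One predictor reads a scan $X_A$, another reads a blood panel $X_B$, and no diagnosis $Y$ is on record. A hospital that trains the predictors by gradient ascent finds a stationary point of the gain. A hospital that pays doctors by the gain can hope at most for an equilibrium. A theorem about global maximizers covers neither case. The predictors might settle on a rule that is right for some patients and guided by irrelevant details for others, and without labels this would be hard to notice. So we ask:

\medskip
(*Learning) \emph{For which $f$ does every nontrivial stationary point of the gain recover all of the mutual information?}

\medskip
(**Mechanism design) \emph{For such $f$, which equilibria exist besides truth-telling, and do agents who best respond find the truth?}

\paragraph{Our contribution} As in \cite{KS}, we study the expected gain over all predictors. The signal spaces are arbitrary finite sets, and we assume no symmetry or separation.

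\begin{description}
\item[Learning] Call $f$ \emph{sandwiched} if $f''(z)/f''(1)$ lies between $1$ and $1/z$ for all $z>0$. For binary $Y$, the answer to (*) is exactly the sandwiched functions (Theorem~\ref{thm:main}). For these, every local maximizer is global. The result covers all predictors with two labels, including those that output probabilities $0$ and $1$. It also covers predictors with any number of labels whose outputs are positive.

\item[Mechanism design] For binary $Y$ and sandwiched $f$, every equilibrium of the multi-task common ground mechanism pays nothing, or puts every forecast on the wrong side of the prior, or pays the full mutual information. With three or more agents paid in pairs, only truth-telling is of the last kind among the equilibria that are not on the wrong side (Theorem~\ref{thm:eq}). Greedy best responses converge to it from any predictor that is positively correlated with $Y$ (Theorem~\ref{thm:dyn}).

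\item[Limits] In the family $f''(z)=z^{\gamma-2}$, bad local maximizers are absent exactly when $1\le\gamma\le2$ (Theorem~\ref{thm:power} and Table~\ref{tab}). With three outcomes no $f$ avoids them, even for priors that are stable and well-defined in the sense of \cite{KS} (Theorem~\ref{thm:three}).
\end{description}

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Divergence & $f''(z)/f''(1)$ & Two outcomes & Three outcomes\\
\midrule
Pearson $\chi^2$ & $1$ & yes & no\\
KL & $1/z$ & yes & no\\
Jensen--Shannon & $2/(z+z^2)$ & no & no\\
Squared Hellinger & $z^{-3/2}$ & no & no\\
Reverse KL & $z^{-2}$ & no & no\\
\bottomrule
\end{tabular}
\caption{Is every local maximizer global, for every prior? (One label per outcome.)}
\label{tab}
\end{table}

\paragraph{Technical contribution} At a stationary point we form two functions of the blood panel. One measures how the predictors' agreement varies with the true posterior given the scan. The other does the same for their residual error. Stationarity of the second predictor, together with the sandwich, gives the two functions the same sign everywhere. Stationarity of the first predictor makes them orthogonal. We deduce that one of them is zero. The argument needs no bound on the condition number of the loss, which for KL is unbounded.

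\subsection{Applications}

Kong and Schoenebeck remark that the choice of $f$ may affect computation, and leave this aside. Our results give a rule for binary problems, including learning from noisy binary labels. Of the four smooth divergences that they list, KL and Pearson are safe and the other two are not.

The KL case also applies to the EM algorithm. Suppose that a positive two-way table is a mixture of two product distributions. Then every positive fixed point of population EM reproduces either the table or the product of its marginals, however many classes are fitted (Corollary~\ref{cor:em}).

\subsection{Related work}

\paragraph{Learning} Blum and Mitchell \cite{BM} show that a weakly useful hard classifier can be boosted with unlabeled data when each view determines the label. Theorem~\ref{thm:dyn} is a counterpart for soft predictors and noisy views.

For Pearson's $f$, away from the boundary of the simplex, maximizing the gain is least-squares low-rank approximation. Its landscape is classical \cite{BH} and is used in multiview learning \cite{CWA}, so that case of Theorem~\ref{thm:main} is not new. General results for other losses assume that the loss is well conditioned \cite{ZLTW}. Weights alone can create bad local optima \cite{SJ}, and so can nonnegativity constraints, already at rank two \cite{Zhang}. Bach \cite{Bach} learns features for a different $f$-mutual information objective and notes that his ascent method has a guarantee only in the Pearson case. The interval $[1,2]$ is familiar as the range in which the $\beta$-divergence is convex in each matrix factor separately \cite{FI}. That property alone does not exclude bad stationary points, and the sandwich condition does not require it.

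For likelihoods, global results are known for a naive Bayes model with binary features \cite{DTZ} and for Gaussian latent trees \cite{DDK}. The latter is closest in spirit, as it shows that the truth is the only nontrivial stationary point. Zhang, Poupart and Trimponias \cite{ZPT} find local optima of Bernoulli mixtures at which a class has weight zero. Such points lie outside the domain of the gain. Kubjas, Robeva and Sturmfels \cite{KRS} study EM fixed points for two-way tables algebraically. Our key lemma was suggested by maximum likelihood duality \cite{DR}, under which the fit and the ratio of data to fit play symmetric roles. We know of no earlier characterization of the losses for which the all-or-nothing law holds.

\paragraph{Mechanism design} The mechanisms of \cite{KS} have been extended to other signal spaces and to data acquisition \cite{SY,CSZ}. These works show that truth-telling is an equilibrium, or a best-paid one. Feng, Yu and Chen \cite{FYC} prove convergence of a family of learning algorithms in the correlated agreement mechanism with binary signals. Here the signals are arbitrary, the reports are forecasts, and we classify the equilibria of the existing payment rule.

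\section{Preliminaries}

Signals take finitely many values, each with positive probability. The symbol $\E$ denotes expectation over signals drawn \emph{independently} from their marginals. We write $\E_A$ for the average over $x_A$ with $x_B$ fixed, and $\E_B$ for the reverse. We view functions of $(x_A,x_B)$ as matrices with rows indexed by $x_A$.

\subsection{$f$-mutual information gain}

Throughout, $f$ is twice continuously differentiable on $(0,\infty)$, with $f''>0$ and $f(1)=0$. We assume that $f''(z)$ and $zf''(z)$ have limits in $[0,\infty]$ as $z\downarrow0$. All expressions at $z=0$ are read as limits. Let
\[
K(x_A,x_B)=\frac{\Pr[x_A,x_B]}{\Pr[x_A]\Pr[x_B]},\qquad MI^f=\E f(K).
\]
We assume that $MI^f$ is finite. This is automatic when $K>0$, and also when $f$ is sandwiched.

A \emph{hypothesis with $k\ge2$ labels} is a triple $h=(h_A,h_B,\mathbf p)$. The predictors $h_A,h_B$ map signals to distributions on $k$ labels, and $\mathbf p$ is such a distribution with positive entries. The hypothesis is \emph{interior} if all outputs have positive entries. Its \emph{agreement} and its \emph{gain} \cite{KS} are
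\[
\Kh(x_A,x_B)=\sum_y\frac{h_A(x_A)(y)\,h_B(x_B)(y)}{p_y},\qquad
MIG^f(h)=\E\big[Kf'(\Kh)-f^\star(f'(\Kh))\big],
\]
where $f^\star$ is the convex conjugate. Since $f^\star(f'(z))=zf'(z)-f(z)$,
\[
MIG^f(h)=\E\,G(K,\Kh)=MI^f-\E\,D(K,\Kh),
\]
where $G(K,z)=f(z)+(K-z)f'(z)$ and $D(K,z)=f(K)-G(K,z)$. The \emph{loss} $D(K,\cdot)$ is continuous as a map into $[0,\infty]$ and vanishes only at $K$. The \emph{residual} is the slope
\[
R(K,z)=\partial_zG(K,z)=f''(z)(K-z).
\]
Adding a multiple of $z-1$ to $f$ leaves the gain unchanged, and scaling $f$ scales it. So we normalize $f'(1)=0$ and $f''(1)=1$. Then $G(K,1)=0$.

\subsection{Sandwiched functions}

\begin{definition}[Sandwiched]
The function $f$ is sandwiched if $\min\{1,1/z\}\le f''(z)\le\max\{1,1/z\}$ for every $z>0$.
\end{definition}

Examples are $f''(z)=z^{\gamma-2}$ with $1\le\gamma\le2$, and $f''(z)=(1+c)/(z+c)$ with $c\ge0$.

\begin{claim}\label{cl:sand}
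Let $f$ be sandwiched and $K,z\ge0$. Put $s=K-1$, $t=z-1$ and $R=R(K,z)$. Then $R>-\infty$, and
\begin{enumerate}
\item[(a)] $R\,(s-t)>0$ unless $s=t$;
\item[(b)] $Rt\le st$, strictly if $K>0$ and $t\ne0$;
\item[(c)] $G(K,z)\le st$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $z>0$. Part (a) holds since $R=f''(z)(s-t)$. For any $f$,
\begin{equation}\label{eq:affine}
st-Rt=K\cdot t\big(1-f''(z)\big)+t\big(zf''(z)-1\big).
\end{equation}
The sandwich says precisely that $t(1-f''(z))$ and $t(zf''(z)-1)$ are nonnegative. They vanish together only at $z=1$, which gives (b). At $z=0$ we have $R\ge K$ if $K>0$, and $-1\le R\le0$ if $K=0$. So (a) and (b) hold there too. Finally, $G-st$ vanishes at $t=0$, and by (b) its derivative $R-s$ satisfies $(R-s)t\le0$. This gives (c).
\end{proof}

\section{General Model and Assumptions}

\begin{assumption}[Binary prior]
The ground truth $Y$ takes values in $\{0,1\}$, with $\pi=\Pr[Y=1]\in(0,1)$. The signals are independent given $Y$.
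\end{assumption}

This assumption is in force everywhere except in Section~\ref{sec:three}.

\subsection{Centered coordinates}

Define $a(x_A)=(\Pr[Y=1\mid x_A]-\pi)/\sqrt{\pi(1-\pi)}$, and define $b(x_B)$ likewise. For a hypothesis, let $u(x_A)$ be the vector with entries $(h_A(x_A)(y)-p_y)/\sqrt{p_y}$, and define $v(x_B)$ likewise. Both vectors lie in the hyperplane orthogonal to $(\sqrt{p_y})_y$. Conditional independence gives $K=\sum_y\Pr[y\mid x_A]\Pr[y\mid x_B]/\Pr[y]$. Expanding this sum and the one defining $\Kh$,
\[
s:=K-1=ab,\qquad t:=\Kh-1=\ip uv .
\]
With two labels we identify a distribution with its mass on label $1$, and the hyperplane with the real line. Then
\[
u=\frac{h_A-p}{\sqrt{p(1-p)}}\in[-1/M,\,M],\qquad M=\sqrt{\frac{1-p}{p}},
\]
and the same holds for $v$. The next claim lets us build examples in these coordinates. Its proof is in the appendix.

\begin{claim}\label{cl:real}
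If real functions $u,v$ satisfy $1+uv>0$ and $u$ takes both signs, then $1+uv$ is the agreement of an interior two-label hypothesis. If $a,b$ are nonzero, have mean zero under given marginals, and satisfy $1+ab>0$, then some binary prior with those marginals has $K=1+ab$.
\end{claim}

\subsection{Stationary points}

Write $R$ for the matrix $R(K,\Kh)$. A hypothesis is \emph{stationary} if $R$ is finite and no feasible direction in $(h_A,h_B,\mathbf p)$ increases the gain to first order. An interior hypothesis is stationary if and only if
\begin{equation}\label{eq:bal}
\E_B[Rv]=0\ \text{ for every }x_A,\qquad \E_A[Ru]=0\ \text{ for every }x_B .
\end{equation}
Indeed, up to positive factors these are the gradients in $u(x_A)$ and $v(x_B)$, and the gain depends on $\mathbf p$ only through $u$ and $v$.

\begin{claim}\label{cl:finite}
Let $f$ be sandwiched. If $h_A$ locally maximizes the gain with $h_B,\mathbf p$ fixed, then $R$ is finite. In particular, local maximizers are stationary.
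\end{claim}

\begin{proof}
Replacing $u$ by $(1-\epsilon)u$ replaces $\Kh$ by $(1-\epsilon)\Kh+\epsilon$, which has finite gain. Entries with finite $R$ change by $O(\epsilon)$. At an entry with $R=+\infty$, the increase divided by $\epsilon$ tends to $+\infty$. No entry has $R=-\infty$.
\end{proof}

\begin{definition}[Exact and naive]
A hypothesis is \emph{exact} if $\Kh=K$. It is \emph{naive} if $\Kh=1$ wherever $K>0$, and every row and column of $\Kh$ has mean $1$.
\end{definition}

The Bayesian posterior predictors are exact, so the exact hypotheses are the global maximizers. When $K>0$, naive just means $\Kh\equiv1$, as when a predictor always outputs $\mathbf p$. A naive hypothesis has $st=-t$. For sandwiched $f$ its gain is therefore at most $0$, by Claim~\ref{cl:sand}(c).

\section{Co-training: all or nothing}

Our key lemma uses only two sign properties of the residual.

\begin{lemma}\label{lem:key}
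Fix a hypothesis with any number of labels. Suppose that some finite matrix $R$ satisfies \eqref{eq:bal}, and satisfies (a) and (b) of Claim~\ref{cl:sand} at every entry. Then the hypothesis is exact or naive.
\end{lemma}

\begin{proof}
Define two functions of $x_B$:
\[
\tau=\E_A[a\,t]=\ip{\E[au]}{v},\qquad \rho=\E_A[aR].
\]
The second half of \eqref{eq:bal} gives $\E_A[Rt]=0$. Since $s=ab$,
\begin{equation}\label{eq:signs}
b\,\tau=\E_A[st-Rt]\ge0,\qquad b\,\rho=\E_A[R(s-t)]\ge0 .
\end{equation}
So $\tau\rho\ge0$ wherever $b\neq0$. Where $b=0$, the second identity and (a) force $t=s=0$ on the whole column, so $\tau=0$. On the other hand, the first half of \eqref{eq:bal} gives
\[
\E[\tau\rho]=\E_A\Big[a\,\big\langle\E[au],\,\E_B[Rv]\big\rangle\Big]=0 .
\]
Hence $\tau(x_B)\rho(x_B)=0$ for every $x_B$.

Suppose $\tau(x_B^*)\ne0$ for some $x_B^*$. Then $b(x_B^*)\ne0$ and $\rho(x_B^*)=0$. By \eqref{eq:signs} and (a), $s=t$ on this column. That is, $a=\ip{u}{v(x_B^*)}/b(x_B^*)$. Now $\E_A[Ru]=0$ gives $\rho\equiv0$. Applying \eqref{eq:signs} and (a) to every column shows that the hypothesis is exact.

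Suppose instead that $\tau\equiv0$. By \eqref{eq:signs} and (b), $Rt=st$ everywhere, and $t=0$ wherever $K>0$. Thus $Rt=-t$. By \eqref{eq:bal}, all row and column means of $t$ vanish. The hypothesis is naive.
\end{proof}

When some predictions equal $0$ or $1$, a stationary point need not satisfy \eqref{eq:bal}. Stationarity in $p$ lets us repair the residual.

\begin{lemma}\label{lem:bdry}
At a stationary two-label hypothesis there is a matrix $N\ge0$, supported on entries with $\Kh=0$, such that $R+N$ satisfies \eqref{eq:bal}.
\end{lemma}

\begin{proof}
Let $A_+=\{u=M\}$ and $A_-=\{u=-1/M\}$, and define $B_\pm$ from $v$ likewise. Put $e_A=u\,\E_B[Rv]$ and $e_B=v\,\E_A[Ru]$. Stationarity in $h_A$ says that $\E_B[Rv]=0$ outside $A_+\cup A_-$ and that $e_A\ge0$. The same holds for $B$. Let $\Lambda_A^\pm=\E[e_A\mathbf 1_{A_\pm}]$ and $\Lambda_B^\pm=\E[e_B\mathbf 1_{B_\pm}]$. Then
\[
\Lambda_A^++\Lambda_A^-=\E[Rt]=\Lambda_B^++\Lambda_B^- .
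\]
Now vary $p$ with $h_A,h_B$ fixed. On $A_\pm$ we have $du/d\log M=\pm u$, and similarly for $v$. The other signals contribute nothing to first order. So
\[
\Lambda_A^+-\Lambda_A^-+\Lambda_B^+-\Lambda_B^-=0 .
\]
Together these give $\Lambda_A^+=\Lambda_B^-$ and $\Lambda_A^-=\Lambda_B^+$.

Set $N=e_Ae_B/\Lambda_A^+$ on $A_+\times B_-$, set $N=e_Ae_B/\Lambda_A^-$ on $A_-\times B_+$, and set $N=0$ elsewhere, reading $0/0$ as $0$. On both rectangles $t=-1$. For $x_A\in A_\pm$ we get $\E_B[Nt]=-e_A$. Thus $u\,\E_B[(R+N)v]=0$, and $u\ne0$ there. The other rows are unchanged. Columns are handled symmetrically.
\end{proof}

\begin{theorem}\label{thm:main}
The all-or-nothing law holds for all binary priors if and only if $f$ is sandwiched. In detail:
\begin{description}
\item[Sandwich$\rightarrow$All or nothing] If $f$ is sandwiched, then for every binary prior, every stationary hypothesis that has two labels or is interior is exact or naive.
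\item[Local$\rightarrow$Global] If $f$ is sandwiched, then for every binary prior, every local maximizer that has two labels or is interior is exact.
\item[All or nothing$\rightarrow$Sandwich] If $f$ is not sandwiched, then some binary prior with $K>0$ and three signals per view has an interior stationary two-label hypothesis that is neither exact nor naive.
\end{description}
\end{theorem}

So for sandwiched $f$, a learner who reaches such a stationary point with any positive gain has reached a global maximizer.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) \emph{Sandwich$\rightarrow$All or nothing.} For an interior hypothesis, apply Lemma~\ref{lem:key} to $R$. For two labels, apply it to the matrix $R+N$ of Lemma~\ref{lem:bdry}. Properties (a) and (b) persist, because $N\ge0$ is supported where $t=-1$ and $s-t=K\ge0$.

\medskip
(2) \emph{Local$\rightarrow$Global.} Suppose such a local maximizer $h$ is not exact. Every hypothesis close enough to $h$ whose gain is no smaller is again a local maximizer with the same gain. By Claim~\ref{cl:finite} and part (1), it is stationary and naive. In particular $h$ is naive. Also $K\not\equiv1$, since otherwise naive means exact. So $a$ and $b$ are nonzero.

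We first show that $t\equiv0$. Fix $x_A$ and multiply $u(x_A)$ by $\lambda\in(0,1)$. By Claim~\ref{cl:sand}(b), the derivative of the gain in $\lambda$ is at most $\Pr[x_A]\,\E_B[st]=-\Pr[x_A]\,\E_B[t]=0$. Lowering $\lambda$ slightly from $1$ therefore gives another naive hypothesis. The column means of $t$ must remain zero, so this row of $t$ vanishes.

Thus all values of $u$ are orthogonal to all values of $v$. After exchanging the views if necessary, there is a nonzero vector $e$ in the hyperplane that is orthogonal to all values of $v$. With two labels this means $v\equiv0$, so in either case the outputs of $h_B$ are positive. Since $R=ab$ when $t\equiv0$, stationarity in $h_B$ requires $\E[au]=0$.

Scale $e$ so that $ae$ is a feasible predictor, and replace $u$ by $(1-\epsilon)u+\epsilon ae$. This keeps $t\equiv0$, so for small $\epsilon$ the new hypothesis is stationary. But it has $\E[au]=\epsilon\,\E[a^2]\,e\ne0$, a contradiction.

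\medskip
(3) \emph{All or nothing$\rightarrow$Sandwich.} Suppose the sandwich fails at $z=1+t_0>0$. Then $t_0\ne0$. The expression \eqref{eq:affine} is affine in $K$. It is positive at $K=1$, where it equals $t_0^2f''(z)$, and it is negative somewhere on $[0,\infty)$. So it has a simple root $K=1+\beta_0$ with $\beta_0>-1$ and $\beta_0\neq0$. Writing $w=f''(1+t_0)$, this says
\[
w\,(\beta_0-t_0)=\beta_0,\qquad w\ne1 .
\]
Take $\epsilon>0$ small and $(\beta,\theta,\eta)$ near $(\beta_0,1,0)$. Give each view three signals, with probabilities proportional to $\nu=\big(1,\ \theta/\epsilon,\ (1+\theta/\epsilon)/\epsilon^2\big)$, and set
\[
a=(1,1,-\epsilon^2),\quad b=\beta a,\qquad u=(1,-\epsilon,\epsilon^2\eta),\quad v=t_0u .
\]
Then $a$ and $b$ have mean zero, and $1+ab$ and $1+uv$ are positive. By Claim~\ref{cl:real} they come from a binary prior and an interior hypothesis. The rescaling in that claim does not affect \eqref{eq:bal}.

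The matrix $R_{ij}=f''(1+t_0u_iu_j)(\beta a_ia_j-t_0u_iu_j)$ is symmetric. So \eqref{eq:bal} amounts to the three equations
\[
F_i:=\sum_j\nu_ju_jR_{ij}=R_{i1}-\theta R_{i2}+(1+\theta/\epsilon)\,\eta\,R_{i3}=0,\qquad i=1,2,3 .
\]
Here $R_{13}$ and $R_{23}$ are $O(\epsilon^2)$, and $R_{33}$ is $O(\epsilon^4)$. As $\epsilon\to0$, the continuous map $(\beta,\theta,\eta)\mapsto(F_1,F_2,F_3/\epsilon^2)$ converges uniformly near $(\beta_0,1,0)$ to
\[
\big(\,w(\beta-t_0)-\theta\beta,\quad \beta(1-\theta),\quad -\beta(1-\theta)-t_0\eta\,\big).
\]
The limit vanishes at $(\beta_0,1,0)$, with Jacobian determinant $(w-1)\beta_0t_0\neq0$. This zero has Brouwer degree $\pm1$, so for small $\epsilon$ the three equations have a solution nearby.

The resulting hypothesis is stationary. It is not naive, because $K>0$ and $t_{11}=t_0\neq0$. It is not exact, because $s_{11}=s_{12}$ while $t_{11}\ne t_{12}$.
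\end{proof}

\begin{corollary}\label{cor:em}
Let the law $P$ of $(X_A,X_B)$ be positive and come from a binary prior. Let $Q=\sum_{y=1}^kp_y\,q_A(\cdot\mid y)\,q_B(\cdot\mid y)$ be a fixed point of population EM with positive parameters. Then $Q$ equals $P$ or the product of the marginals of $P$.
\end{corollary}

The proof is in the appendix.

\section{Forecast elicitation: the other equilibria}

There are now $n\ge2$ agents. Their signals $X_1,\dots,X_n$ are independent given $Y$, and no $X_i$ is independent of $Y$. The designer knows $\pi$. As in \cite{KS}, a strategy is a predictor $h_i$ applied to each task separately. Randomizing over finitely many reports is also covered, since private coins can be appended to the signal.

For two agents, the multi-task common ground mechanism $MCG(f)$ of \cite{KS} pays each of them $MIG^f(h_1,h_2,\pi)$ in expectation. For more agents we run it on every pair, so that agent $i$ expects $\sum_{j\ne i}MIG^f(h_i,h_j,\pi)$.

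We use centered coordinates with $p=\pi$. Agent $i$ has posterior $a_i$ and report $u_i$, both in $[-1/M,M]$, and truth-telling is $u_i=a_i$. For a pair of agents we write $s_{ij}=a_ia_j$ and $t_{ij}=u_iu_j$, and $R_{ij}$ for the residual. Let
\[
m_i=\E[a_iu_i]=\frac{\mathrm{Cov}(h_i(X_i),Y)}{\pi(1-\pi)},\qquad
\sigma_i=\sum_{j\ne i}m_j,\qquad
e_i(x_i)=\sum_{j\neq i}\E_j[R_{ij}t_{ij}],
\]
where $\E_j$ averages over $x_j$. For sandwiched $f$, Claim~\ref{cl:sand}(c) gives
\begin{equation}\label{eq:mm}
MIG^f(h_i,h_j,\pi)\le m_im_j .
\end{equation}

\begin{lemma}\label{lem:br}
Let $f$ be sandwiched and let $u_i$ be a best response. Then $0\le e_i\le a_iu_i\sigma_i$, and $e_i=0$ wherever $u_i\in(-1/M,M)$. If $\sigma_i\ne0$, then $\sign u_i=\sign(\sigma_ia_i)$ at every signal.
\end{lemma}

\begin{proof}
The residuals are finite by the argument of Claim~\ref{cl:finite}. Given $x_i$, the derivative of the payment in $u_i(x_i)$ is $\sum_{j\ne i}\E_j[R_{ij}u_j]$. It vanishes inside the interval and does not point inward at an endpoint. So $e_i\ge0$, with equality inside. The upper bound on $e_i$ is Claim~\ref{cl:sand}(b).

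Let $\sigma_i\ne0$. We know that $a_iu_i\sigma_i\ge0$, so it remains to match the zeros of $a_i$ and $u_i$. If $u_i(x_i)=0$, the derivative equals $a_i(x_i)\sigma_i$, so $a_i(x_i)=0$. Suppose $a_i(x_i)=0$ and $u_i(x_i)\ne0$. Then all entries involving $x_i$ have $K=1$, and one of them has $t_{ij}\ne0$. The strict part of (b) gives $e_i(x_i)<0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:eq}
Let $f$ be sandwiched. Every equilibrium is of one of three kinds.
\begin{description}
\item[Uninformative] Every forecast is uncorrelated with $Y$, and every expected payment is zero.
\item[Contrarian] $\sign u_i=-\sign a_i$ for every agent and signal.
\item[Faithful] If $n\ge3$, everyone tells the truth. If $n=2$, then $u_1=ca_1$ and $u_2=a_2/c$ for some $c>0$.
\end{description}
\end{theorem}

When $\pi=1/2$, swapping the labels is a symmetry of the game, so the contrarian equilibria are just the swapped faithful ones. For $n=2$, suppose the prior is well-defined in the sense of \cite{KS}, meaning that the exact hypothesis is unique up to relabeling. Then $c=1$. For $n\ge3$ no such assumption is needed.

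\begin{proof}
Lemma~\ref{lem:br} gives $m_i\sigma_i\ge0$ for all $i$. So $m_i>0$ implies $\sum_jm_j>0$, and $m_i<0$ implies $\sum_jm_j<0$. Hence no two $m_i$ have opposite signs.

If all $m_i$ vanish, payments are at most $0$ by \eqref{eq:mm}. Reporting $\pi$ guarantees $0$, so the equilibrium is uninformative.

Otherwise, say $m_1\neq0$. For $j\ne1$, the number $\sigma_j$ has the sign of $m_1$. The lemma gives $\sign u_j=\sign(m_1a_j)$, so $m_j$ also has the sign of $m_1$. Then so does $\sigma_1$, and the lemma applies to agent $1$ too. If $m_1<0$, the equilibrium is contrarian.

Let $m_1>0$. Write $a_i=\alpha_iu_i$ with $\alpha_i>0$, taking $\alpha_i=1$ where both sides vanish. If $e_i(x_i)>0$, then $u_i(x_i)$ is an endpoint of an interval that contains $a_i(x_i)$, so $\alpha_i(x_i)\le1$. Therefore
\[
0\ \ge\ \sum_i\E[e_i\log\alpha_i]\ =\ \sum_{i<j}\E\big[R_{ij}t_{ij}\log(\alpha_i\alpha_j)\big].
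\]
We have $s_{ij}-t_{ij}=(\alpha_i\alpha_j-1)t_{ij}$, and $\log z$ has the sign of $z-1$. By Claim~\ref{cl:sand}(a), every entry on the right is nonnegative, and it is positive unless $s_{ij}=t_{ij}$. So $s_{ij}=t_{ij}$ everywhere.

Hence $\alpha_i(x_i)\alpha_j(x_j)=1$ whenever $a_i(x_i)a_j(x_j)\neq0$. Each $\alpha_i$ is thus constant on the support of $a_i$, and any two of these constants have product $1$. If $n\ge3$, they all equal $1$.
\end{proof}

Testing against $\log\alpha_i$ is the usual uniqueness argument for matrix scaling. For Pearson's $f$ and interior reports, the equations above reduce to a quadratic system whose uniqueness is proved in \cite{DDK}.

\begin{theorem}\label{thm:dyn}
Let $f$ be sandwiched. Agent $1$ starts with any predictor that is positively correlated with $Y$, and the others start by reporting $\pi$. In each round, an agent with the largest available improvement switches to a best response. Then every limit point is a faithful equilibrium. In particular, for $n\ge3$ the strategies converge to truth-telling.
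\end{theorem}

For $n=2$ this is co-training in its original form, with the two predictors retrained against each other in turn. The gain converges to $MI^f$.

\begin{proof}
The function $\Phi=\sum_{i<j}MIG^f(h_i,h_j,\pi)$ changes by exactly the improvement of the agent who moves. It is continuous as a map from a compact set into $[-\infty,\infty)$. So best responses exist, and $\Phi$ increases to a finite limit. Initially $\Phi=0$, and by Lemma~\ref{lem:br} agent $2$ is not best responding. Thus $\Phi>0$ after every round.

We claim that all $m_i$ stay nonnegative. Suppose they are, and agent $i$ moves. If $\sigma_i=0$, then all other $m_j$ vanish, and \eqref{eq:mm} gives $\Phi\le0$ after the move, which is impossible. So $\sigma_i>0$, and the new $m_i$ is positive by the lemma.

Let $h^{(r)}$ be the profile after round $r$, and let $h^*$ be a limit point. For every $i$ and $h_i'$, the greedy rule gives $\Phi(h_i',h^{(r)}_{-i})\le\Phi(h^{(r+1)})$. In the limit, $\Phi(h_i',h^*_{-i})\le\Phi(h^*)$. So $h^*$ is an equilibrium with $\Phi>0$ and all $m_i\ge0$. By Theorem~\ref{thm:eq} it is faithful.
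\end{proof}

\section{Bad local maximizers}

A local maximizer is \emph{bad} if it is not global. The stationary point built in Theorem~\ref{thm:main} may be a saddle. We now show that the standard divergences outside the sandwich have bad local maximizers, and that with three outcomes every $f$ does.

\subsection{Outside the sandwich}

In our examples, two signals carry the same evidence about $Y$, yet the predictors send them in opposite directions. In the running example, the predictors have locked on to an irrelevant detail of the scan and an unrelated detail of the blood panel.

\begin{lemma}\label{lem:embed}
Let $\beta>-1$, $\beta\neq0$ and $0<r\le1$. On $2\times2$ matrices $T=(t_{ij})$ of rank at most one with entries at least $-1$, define $L_0(T)=\frac14\sum_{i,j}D(1+\beta,1+t_{ij})$. Suppose that
\[
T^*=\begin{pmatrix}r&-r\\-r&r\end{pmatrix}
\]
is a strict local minimizer of $L_0$. Then some binary prior with $K>0$ has a bad two-label local maximizer.
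\end{lemma}

The proof is in the appendix.

\begin{theorem}\label{thm:power}
Let $f''(z)=z^{\gamma-2}$. There is no bad two-label local maximizer for any binary prior if and only if $1\le\gamma\le2$. The Jensen--Shannon function, $f''(z)=2/(z+z^2)$, has a bad two-label local maximizer for some binary prior.
\end{theorem}

\begin{proof}
For $1\le\gamma\le2$, apply Theorem~\ref{thm:main}. In the other cases we verify the hypothesis of Lemma~\ref{lem:embed}. Matrices near $T^*$ have diagonal entries $e^{z_1},e^{z_2}$ and off-diagonal entries $-e^{z_3},-e^{z_4}$, where $z_1+z_2=z_3+z_4$ and $z_3,z_4\le0$. Put $\ell_\pm(z)=D(1+\beta,1\pm e^z)$. For any $\lambda$,
\begin{equation}\label{eq:split}
4L_0=\sum_{i=1,2}\big(\ell_+(z_i)-\lambda z_i\big)+\sum_{i=3,4}\big(\ell_-(z_i)+\lambda z_i\big).
\end{equation}
It suffices to make $z=\log r$ a strict local minimizer of each summand. At that point
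\[
\ell_+'=r\,f''(1+r)\,(r-\beta),\qquad \ell_-'=r\,f''(1-r)\,(r+\beta),
\]
and second derivatives are obtained by applying $r\,\partial_r$ with $\beta$ fixed.

\emph{Case $\gamma<1$.} Let $q=2-\gamma>1$ and $\psi(y)=y^q-1-q(y-1)$. For $y>1$ set
\[
r=\frac{y-1}{y+1},\qquad \beta=-r\,\frac{y^q+1}{y^q-1}\in(-1,0).
\]
Then $\ell_+'=-\ell_-'=:\lambda>0$, and
\begin{align*}
\frac{\ell_+''}{\lambda}&=1-\frac{qr}{1+r}+\frac{r}{r-\beta}=1-\frac{\psi(1/y)}2,\\
\frac{\ell_-''}{\lambda}&=-1-\frac{qr}{1-r}-\frac{r}{r+\beta}=\frac{\psi(y)}2-1 .
\end{align*}
On $(1,\infty)$ the function $\psi$ increases from $0$ to $\infty$. Moreover
\[
\psi(y)-\psi(1/y)=2\sinh(q\log y)-2q\sinh(\log y)>0 .
\]
If $\psi(y)$ is slightly above $2$, both second derivatives are therefore positive.

\emph{Case $\gamma>2$.} Take $r=1$, $\beta=1+1/\gamma$ and $\lambda=\ell_+'(0)=-2^{\gamma-2}/\gamma$. Then
\[
\ell_+''(0)=2^{\gamma-2}\big(1+(1-\beta)\gamma/2\big)=2^{\gamma-3}>0 .
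\]
Also $\ell_-'(z)\to0$ as $z\uparrow0$. Since $\lambda<0$, the function $\ell_-(z)+\lambda z$ strictly decreases as $z$ approaches the endpoint $0$.

\emph{Jensen--Shannon.} Take $r=2/3$ and $\beta=-22/27$. Then $\ell_+'=-\ell_-'=\lambda=4/9$, and
\[
\frac{\ell_+''}{\lambda}=1-\frac r{1+r}-\frac r{2+r}+\frac r{r-\beta}=\frac45,\qquad
\frac{\ell_-''}{\lambda}=-1-\frac r{1-r}-\frac r{2-r}-\frac r{r+\beta}=1 .\qedhere
\]
\end{proof}

\subsection{Three outcomes}\label{sec:three}

In \cite{KS}, a prior is \emph{stable} if, once $\mathbf p$ and one predictor are Bayesian, exactness determines the other predictor. This holds whenever the posteriors of each view span the whole space.

\begin{theorem}\label{thm:three}
For every $f$ there is a conditionally independent prior with three outcomes that is stable and well-defined, has $K>0$, and has a bad three-label local maximizer.
\end{theorem}

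We start from a hexagonal example known in nonnegative matrix factorization \cite{Lau}, and find its exact hypotheses by a norm argument in the style of \cite{HSS}. There are two up to relabeling. We then spoil one of them with rare signals.

\begin{proof}
Let $Y$ be uniform. Each view has six equally likely \emph{main} signals, whose posteriors are the permutations of $(\frac23,\frac13,0)$. View $A$ also has three \emph{rare} signals of probability $\delta/3$ each, whose posteriors are the permutations of $(0.8,0.1,0.1)$. In each view the posteriors average to the uniform distribution, so this defines a prior. It is stable and has $K>0$.

Write $P_A,P_B$ for the posteriors. Put $a=\sqrt3(P_A-\frac13\mathbf 1)$ and $b=\sqrt3(P_B-\frac13\mathbf 1)$. These lie in the plane $\mathbf 1^\perp$, and $K=1+\ip ab$. On main signals they take the six values $(\mathbf e_i-\mathbf e_j)/\sqrt3$.

\emph{Hypotheses that are exact on the main signals.} The main $6\times6$ block of $K$ has rank $3$. If $\Kh$ equals $K$ there, the main outputs of each predictor span $\mathbb R^3$, and each of their coordinates is an affine function of $a$ or of $b$. Averaging $\Kh=K$ over $x_B$ gives $\sum_yh_A(y)\,\E[h_B(y)]/p_y=1=\sum_yh_A(y)$ at every main $x_A$. Hence $\E[h_B]=\mathbf p$. In the same way $h_A$ averages to $\mathbf p$ over the main signals. So on these signals
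\[
h_A(y)=p_y(1+\ip{\eta_y}a),\qquad h_B(y)=p_y(1+\ip{\xi_y}b)
\]
for some $\eta_y,\xi_y\in\mathbf 1^\perp$ with $\sum_yp_y\eta_y=\sum_yp_y\xi_y=0$. Exactness now says that $\sum_yp_y\eta_y\xi_y^{\top}$ is the identity on the plane. Taking traces,
\[
\sum_yp_y\ip{\eta_y}{\xi_y}=2 .
\]

Since $h_B\ge0$, any two coordinates of $\xi_y$ differ by at most $\sqrt3$. For a vector in $\mathbf 1^\perp$ with this property, $\|\xi\|^2=\frac13\sum_{i<j}(\xi_i-\xi_j)^2\le2$. Equality holds only for $\xi=\pm\sqrt3(\mathbf e_j-\frac13\mathbf 1)$. The same applies to $\eta_y$. The trace identity thus forces $\eta_y=\xi_y$ to be of this form for each $y$.

These three vectors span the plane and satisfy a relation with positive coefficients, so no two are parallel. The only relation among the vectors $\mathbf e_j-\frac13\mathbf 1$ has equal coefficients. Hence $\mathbf p$ is uniform and the three signs agree. Up to relabeling, the predictors on the main signals are either the truth $(P_A,P_B)$ or its reflection $(\frac23\mathbf 1-P_A,\ \frac23\mathbf 1-P_B)$.

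\emph{The rare signals.} Since the outputs of $h_B$ span $\mathbb R^3$, exactness forces the same formula for $h_A$ on the rare signals. For the reflection this is infeasible, as $\frac23-0.8<0$. So the prior is well-defined.

Write the expected loss as $(1-\delta)L_0+\delta L_1$. Here $L_0$ and $L_1$ average $D$ over the main rows and the rare rows, and neither depends on $\delta$. The function $L_0$ depends only on $\mathbf p$ and the main outputs. In these variables it has finitely many zeros. Take a closed ball around the reflection that contains no other zero and on which $\mathbf p$ stays positive. On the feasible part of its bounding sphere, $L_0\ge\kappa$ for some $\kappa>0$.

At the reflection, with the rare signals mapped to $\mathbf p$, the expected loss is $O(\delta)$. For small $\delta$ this is below $(1-\delta)\kappa$. Minimize the expected loss over the compact set of hypotheses whose main part lies in the ball. A minimizer cannot lie on the sphere, so it is a local maximizer of the gain. No hypothesis in this set is exact.
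\end{proof}

\section{Conclusion and discussion}

The choice of $f$ does not affect the global maximizers of the mutual information gain, but it decides whether they are the only nontrivial stationary points. For a binary ground truth, they are exactly when the curvature of $f$ lies between those of Pearson and KL. The same condition lets agents in the common ground mechanism reach truth-telling by best responses.

Several questions remain. Our characterization is exact for stationary points. For local maximizers it is exact within the power family, and other functions outside the sandwich may have only saddles. With more than two labels we treat only interior hypotheses, since Lemma~\ref{lem:bdry} is specific to two. We give no convergence rate, and we do not treat finite samples or restricted hypothesis classes. Finally, the bad maximizer in Theorem~\ref{thm:three} is nearly optimal. It would be useful to know how much of the mutual information a local maximizer can lose when there are many outcomes.

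\appendix
\section{Additional proofs}

\begin{proof}[Proof of Claim~\ref{cl:real}]
Replacing $(u,v)$ by $(cu,v/c)$ keeps the product. Choose $c>0$ so that $\max u=M$ and $\min u=-1/M$ for some $M>0$. Then $1+uv>0$ puts all values of $v$ in $(-1/M,M)$. After a slight decrease of $c$, both functions take values in this open interval. They define an interior hypothesis with $p=1/(1+M^2)$.

For the second statement, $a$ takes both signs, so we may rescale $(a,b)$ in the same way. Set $\pi=1/(1+M^2)$ and
\[
\Pr[x_A\mid Y=1]=\Pr[x_A](1+Ma),\qquad \Pr[x_A\mid Y=0]=\Pr[x_A](1-a/M),
\]
and likewise for $x_B$. These are distributions because $a$ and $b$ have mean zero. They have the given marginals, and their centered posteriors are $a$ and $b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:em}]
The fixed point equations are
\[
\sum_{x_B}\frac{P(x_A,x_B)}{Q(x_A,x_B)}\,q_B(x_B\mid y)=1\quad\text{for all }x_A,y,
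\]
together with their mirror images. Multiplying by $p_yq_A(x_A\mid y)$ and summing over $y$ shows that $P$ and $Q$ have the same marginal on $x_A$. The same holds for $x_B$.

Let $h_A,h_B$ be the posteriors under $Q$. Then $\E[h_B]=\mathbf p$ and $Q=\Kh\Pr[x_A]\Pr[x_B]$. The equations become $\E_B[(K/\Kh-1)\,h_B(y)]=0$ for all $y$. For KL the residual is $R=K/\Kh-1$. Summing over $y$ gives $\E_B[R]=0$, and hence $\E_B[Rv]=0$. With the mirror image, this is \eqref{eq:bal}. By Theorem~\ref{thm:main}, $\Kh=K$ or $\Kh\equiv1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Give each view three signals with probabilities proportional to $(\delta/2,\delta/2,1)$. Let $a=(1,1,-\delta)$ and $b=\beta a$. For small $\delta$, Claim~\ref{cl:real} gives a binary prior with $K=1+ab>0$. For a two-label hypothesis, let $T$ be the upper left $2\times2$ block of $t$. Then
\[
\Big(\frac{1+\delta}{\delta}\Big)^2\,\E\,D(K,\Kh)=L_0(T)+L_1,
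\]
where $L_1\ge0$ collects the other entries. The hypothesis with $p=1/2$ and $u=v=(\sqrt r,-\sqrt r,0)$ has $T=T^*$ and
\[
L_1=\frac2\delta\,D(1-\beta\delta,1)+\frac1{\delta^2}\,D(1+\beta\delta^2,1)=O(\delta).
\]

Take a closed ball around $T^*$, of radius at most $r/2$, on which $T^*$ is the unique minimizer of $L_0$. On its bounding sphere, $L_0\ge L_0(T^*)+\kappa$ for some $\kappa>0$ that does not depend on $\delta$.

If $T$ lies in the ball, then $u_1,v_1$ have one sign and $u_2,v_2$ have the other. So $r/2\le M^2$ and $r/2\le M^{-2}$, which keeps $p$ away from $0$ and $1$. The hypotheses with $T$ in the ball therefore form a compact set, and the expected loss has a minimizer on it. For small $\delta$, comparison with the hypothesis above shows that this minimizer does not have $T$ on the sphere. So it is a local maximizer of the gain. It is not exact, since $L_0(T)\ge L_0(T^*)>0$.
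\end{proof}

\end{document}
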